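# Sharp Residual Rates for the Halpern-Accelerated Proximal Point Method with Unbiased Errors, in Hilbert and Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

With relaxation $\rho\in(0,2)$, the Halpern-accelerated proximal point method (HPPM) keeps its $\mathcal O(1/k)$ residual rate under arbitrary resolvent errors of size $k^{-p}$ exactly when $p\ge 3/2$. We ask how this exponent depends on the bias of the errors and on the norm. For unbiased errors with finite $q$-th moments in $q$-uniformly smooth Banach spaces, we determine the worst-case last-iterate residual, up to a constant, for every sequence of tolerances. The critical exponent is $1/2+1/q$. For unbiased square-integrable errors in Hilbert space, the sharp rate is $\Theta(k^{-p}\sqrt{\log k})$ when $p\le1$ and $\Theta(1/k)$ when $p>1$. The same upper bound covers sampled resolvents and deterministic errors defined by operator enlargements. At $q=1$, neither smoothness nor unbiasedness is needed, so the exponent $3/2$ suffices in every norm, with the anchoring weights customary there. The proof combines a discrete heat inequality for the chords of an orbit with a comparison of nearby curves in smooth spaces.

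## 1 Introduction

Let $A$ be a maximally monotone operator on a real Hilbert space, and suppose that the inclusion $0\in A(w)$ has a solution. Write $J_A=(I+A)^{-1}$. The inexact HPPM with relaxation $\rho\in(0,2]$ is

$$
\widetilde w^{k}=J_A(w^{k-1})+e_k,\qquad
w^{k}=\frac{k}{k+1}\big(\rho\widetilde w^{k}+(1-\rho)w^{k-1}\big)+\frac{1}{k+1}w^0. \tag{1}
$$

Without errors, this is the iteration of Halpern (1967) for $T_\rho=(1-\rho)I+\rho J_A$, and its residual $\|w^k-J_A(w^k)\|$ is $\mathcal O(1/k)$ (Kim, 2021; Lieder, 2021).

For $\rho<2$, Yang et al. (2026) showed that this rate survives when $\sum k^2\|e_k\|^2<\infty$. Anonymous (2027), the starting point of this paper, proved that $\|e_k\|=\mathcal O(k^{-3/2})$ suffices and that the exponent cannot be lowered. Their upper bound rests on inner-product identities. Their lower bound uses errors that stay in phase with a rotation throughout the run, which centered random errors cannot do. This raises the question: *what becomes of the exponent $3/2$ when the errors are unbiased, and does it depend on the norm?*

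Comparison with the exact iteration does not settle this. Unbiased errors of size $k^{-p}$ can move the iterate by $k^{1/2-p}$, which leads to the condition $p\ge3/2$ at best. For a linear operator one can do better, because the error in the residual is a sum of martingale differences. For a nonlinear operator no such expansion is available.

We show that the linear prediction nevertheless holds. For unbiased errors with $\mathbb E\|e_j\|^q\le\delta_j^q$, where $1\le q\le2$, the worst-case $L^q$ residual of (1) at iteration $N$, for fixed $\rho<2$, has order

$$
\frac{\|w^0-w^*\|}{N}+\left(\sum_{j=1}^N\left[\frac jN\,\frac{\delta_j}{\sqrt{N-j+1}}\right]^q\right)^{1/q}.
$$

The result extends to averaged maps and accretive resolvents on $q$-uniformly smooth spaces. The critical exponent is therefore $1/2+1/q$. The term $1/2$ comes from averagedness and is the same in every norm. The term $1/q$ measures how fast errors accumulate. Table 1 compares the resulting conditions with earlier ones.

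**Table 1: Tolerances $\delta_k$ that preserve the $\mathcal O(1/k)$ rate for averaged maps.**

| Reference | Space | Errors | Condition | Sharpness |
|---|---|---|---|---|
| Yang et al. (2026) | Hilbert | arbitrary | $\sum k^2\delta_k^2<\infty$ | |
| Anonymous (2027) | Hilbert | arbitrary | $\mathcal O(k^{-3/2})$ | ✓ |
| Bravo & Contreras (2026); Lee (2026, §3.1)† | any norm | arbitrary | $\mathcal O(k^{-2})$ | |
| This paper | any norm | arbitrary | $\mathcal O(k^{-3/2})$ | ✓ |
| This paper | $q$-smooth, $1<q<2$ | unbiased | $\mathcal O(k^{-1/2-1/q})$ | ✓ |
| This paper | Hilbert or $2$-smooth | unbiased | $\mathcal O(1/(k\sqrt{\log k}))$ | ✓ |
| This paper | Hilbert | $\delta_k^2$-enlargement | $\mathcal O(1/(k\sqrt{\log k}))$ | ✓ |

Outside Hilbert space the anchor has weight $2/(k+2)$. Sharpness refers to the worst case over the stated class of spaces. †This bound applies to all nonexpansive maps.

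The closest earlier result in technique is that of Bravo et al. (2019), who obtained square-root error weights for the unanchored Krasnosel'skii–Mann iteration with arbitrary errors. Random walks entered residual analysis through Baillon & Bruck (1996) and Cominetti et al. (2014), and two-index recursions for resolvents go back to Crandall & Liggett (1971). Lemma 3.1 is a variant of these ideas. Reaching the last iterate through shrinking windows is familiar from stochastic optimization (Shamir & Zhang, 2013). The main new ingredient is Proposition 3.3, which makes the contributions of different windows add in $q$-th powers.

Our subject is the standard Halpern method, which needs no prescribed horizon. Recursive anchoring (Chen & Luo, 2024) and fixed-horizon dual anchoring (Lee, 2026; Yoon & Loizou, 2026) obtain better sample complexity by changing the algorithm. Our lower bounds do not apply to those methods.

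Section 2 sets up the error model. Sections 3 and 4 give the upper and lower bounds, Section 5 gives applications, and Section 6 concludes. All proofs are in Appendix A.

**Notation.** We write $\langle\phi,x\rangle$ for the duality pairing. The letter $C$ denotes a constant that may change between lines and depends only on the parameters $a$ and $\kappa$ defined below.

## 2 Preliminaries

We study the more general iteration

$$
w^k=\theta_k(Tw^{k-1}+\xi_k)+(1-\theta_k)w^0,\qquad \theta_k=\frac{k}{k+b}, \tag{2}
$$

with deterministic $w^0$. Method (1) is the case $b=1$, $T=T_\rho$, $\xi_k=\rho e_k$, and then $I-T=\rho(I-J_A)$.

**Assumption 1.** *$X$ is a separable real Banach space, and $T:X\to X$ is nonexpansive with a fixed point $w^*$. Either $b=2$, or $b=1$ and $X$ is a Hilbert space.*

**Assumption 2.** *We have $q\in[1,2]$. If $q>1$, the function $\psi=\|\cdot\|^q$ is differentiable and, for some $\kappa\ge1$,*

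$$
\psi(x+y)\le\psi(x)+\langle\psi'(x),y\rangle+\kappa\|y\|^q,\qquad x,y\in X. \tag{3}
$$

*If $q=1$, nothing is required of the norm, and we set $\kappa=1$.*

Inequality (3) holds exactly in the $q$-uniformly smooth spaces (Xu, 1991). These include Hilbert spaces for every $q\in(1,2]$, and real or complex $L^r$ for $1<r<\infty$ and $1<q\le\min\{r,2\}$.

**Assumption 3.** *The errors are adapted to a filtration $(\mathcal F_k)$. There are numbers $\delta_k\ge0$ such that, for every $k\ge1$ and every $\mathcal F_{k-1}$-measurable $y$ with $\mathbb E\|y\|^q<\infty$,*

$$
\mathbb E\|Tw^{k-1}+\xi_k-Ty\|^q\le\mathbb E\|w^{k-1}-y\|^q+\delta_k^q. \tag{4}
$$

Taking $y=w^*$ shows inductively that all iterates have finite $q$-th moments. The two basic examples follow, and Section 5 gives others.

**Lemma 2.1.** *Under Assumptions 1 and 2, adapted errors with finite $q$-th moments satisfy (4) with $\delta_k^q=\kappa\,\mathbb E\|\xi_k\|^q$ in each of these cases:*

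1. *$q=1$ and the errors are arbitrary;*
2. *$q>1$ and $\mathbb E[\xi_k\mid\mathcal F_{k-1}]=0$.*

Set

$$
D=\|w^0-w^*\|,\qquad \mathcal R_N=\big(\mathbb E\|w^N-Tw^N\|^q\big)^{1/q},\qquad H_k(x)=\theta_kTx+(1-\theta_k)w^0.
$$

An *exact orbit from time $s$* is a sequence $(x_k)_{k\ge s}$ with $x_k=H_k(x_{k-1})$ for $k>s$. The distance between two exact orbits is nonincreasing.

The product $\Pi_{j,k}=\theta_j\cdots\theta_k$ equals $j/(k+1)$ for $b=1$ and $j(j+1)/((k+1)(k+2))$ for $b=2$. In both cases,

$$
\tfrac16(j/k)^b\le\Pi_{j,k}\le2(j/k)^b,\qquad1\le j\le k. \tag{5}
$$

**Lemma 2.2.** *Under Assumptions 1–3, the exact orbit from time $s$ with $x_s=w^s$ satisfies*

$$
\mathbb E\|w^k-x_k\|^q\le\sum_{j=s+1}^k\Pi_{j,k}^q\delta_j^q,\qquad k\ge s.
$$

The next bounds are known: see Lieder (2021) for $b=1$ and Sabach & Shtern (2017) for the argument when $b=2$.

**Proposition 2.3.** *Under Assumption 1, the exact orbit $(u^k)$ with $u^0=w^0$ satisfies*

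$$
\|u^k-w^*\|\le D,\qquad\|u^{k+1}-u^k\|\le\frac{4D}{k+1},\qquad\|u^k-Tu^k\|\le\frac{8D}{k+1}.
$$

## 3 Residual rate analysis

### 3.1 Residual rate for averaged maps and $0<\rho<2$

In this subsection we assume that, for some $a\in(0,1/2]$,

$$
\|Tx-Ty\|\le a\|(x-y)+(Tx-Ty)\|+(1-2a)\|x-y\|,\qquad x,y\in X. \tag{6}
$$

Every averaged map $T=(1-\alpha)I+\alpha U$, with $U$ nonexpansive and $\alpha\in(0,1)$, satisfies (6) with $a=(1-\alpha)/(2-\alpha)$. This follows by taking norms in

$$
(2-\alpha)(Tx-Ty)=(1-\alpha)\big((x-y)+(Tx-Ty)\big)+\alpha(Ux-Uy).
$$

In particular, $T_\rho$ satisfies (6) in Hilbert space with $a=(2-\rho)/(4-\rho)$. The resolvent of an $m$-accretive operator satisfies (6) with $a=1/2$, by the definition of accretivity.

The first lemma bounds one step of an orbit by the average speed along earlier chords, of typical duration $\sqrt n$.

**Lemma 3.1.** *Suppose that Assumption 1 and (6) hold. Let $(x_k)$ be an exact orbit from time $s\ge1$ with $\|Tx_k-w^0\|\le B$ for all $k\ge s$. Put $\gamma=2B/s^2$ and $d_k(l)=\|x_{k+l}-x_k\|$. Then*

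$$
d_{k+1}(l)\le d_k(l)+\gamma l. \tag{7}
$$

*For each $n\ge1$ there is a probability distribution $\mu$ on $\{1,\dots,n+1\}$, depending only on $a$ and $n$, such that*

$$
d_{k+n}(1)\le\sum_l\mu(l)\frac{d_k(l)}{l}+2\gamma n,\qquad\sum_l\frac{\mu(l)}{l^2}\le\frac1{2an}. \tag{8}
$$

Suppose a curve stays within distance $\Delta$ of a curve of speed at most $V$. The triangle inequality bounds its speed along chords of duration $l$ by $V+2\Delta/l$. In a smooth space, the first-order term cancels along a chain of chords, apart from a boundary contribution.

**Lemma 3.2 (Chord comparison).** *Suppose that Assumption 2 holds. Let $n\ge1$ and $l\ge2$. Let $(x_k)_{k=0}^{n+l}$ and $(u_k)_{k=0}^{n+l}$ be any sequences with $\|x_k-u_k\|\le\Delta$ and $\|u_{k+1}-u_k\|\le V$. Then*

$$
\min_{0\le k\le n}\left(\frac{\|x_{k+l}-x_k\|}{l}\right)^q
\le V^q+\frac{4\Delta}{n}(V+3\Delta)^{q-1}+\kappa\left(\frac{6\Delta}{l}\right)^q.
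$$

Together, the two lemmas describe how an orbit recovers from a displacement.

**Proposition 3.3.** *Suppose that Assumptions 1 and 2 and (6) hold. Let $(x_k)$ and $(u_k)$ be exact orbits from time $s\ge1$, both satisfying the hypothesis of Lemma 3.1 with the same $B$. Put $\Delta=\|x_s-u_s\|$ and $V=\|u_{s+1}-u_s\|$. For every $n\ge1$,*

$$
\|x_{s+2n+1}-x_{s+2n}\|
\le\Big(1+\frac C{\sqrt n}\Big)\left[\Big(V^q+C\frac{\Delta^q}{n^{q/2}}\Big)^{1/q}+5\gamma n\right]. \tag{9}
$$

The prefactors in (9) have a bounded product as $n$ ranges over powers of two. Applying (9) on windows that halve toward the last iteration gives the main result.

**Theorem 3.4.** *Suppose that Assumptions 1–3 and (6) hold. For every $N\ge1$,*

$$
\mathcal R_N\le C\Big(\frac DN+\mathcal E_N\Big),\qquad
\mathcal E_N:=\left(\sum_{j=1}^N\left[\Big(\frac jN\Big)^b\frac{\delta_j}{\sqrt{N-j+1}}\right]^q\right)^{1/q}. \tag{10}
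$$

*In particular, let $\delta_k=ck^{-p}$ with $p>0$. For $1\le q<2$,*

$$
\mathcal R_k=\begin{cases}\mathcal O(k^{1/q-1/2-p}),&p<1/2+1/q,\\ \mathcal O(k^{-1}),&p\ge1/2+1/q,\end{cases}
$$

*and for $q=2$,*

$$
\mathcal R_k=\begin{cases}\mathcal O(k^{-p}\sqrt{\log k}),&p\le1,\\ \mathcal O(k^{-1}),&p>1.\end{cases}
$$

The choice $q=b=1$ recovers the residual orders of Anonymous (2027) for $\rho<2$.

### 3.2 Residual rate for nonexpansive maps and $\rho=2$

Without (6), the weights $(N-j+1)^{-1/2}$ are lost, and direct comparison with the exact iteration gives the right answer.

**Proposition 3.5.** *Under Assumptions 1–3,*

$$
\mathcal R_N\le\frac{8D}{N}+4\mathcal E'_N,\qquad\mathcal E'_N:=\Big(\sum_{j=1}^N\big[(j/N)^b\delta_j\big]^q\Big)^{1/q}.
$$

*For $b=1$ and $\delta_k=ck^{-p}$, this is $\mathcal O(N^{1/q-p})$ if $p<1+1/q$, $\mathcal O((\log N)^{1/q}/N)$ if $p=1+1/q$, and $\mathcal O(1/N)$ if $p>1+1/q$.*

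## 4 Sharpness of the residual rates

### 4.1 Sharpness for $0<\rho<2$

We take a direct sum of planar rotations of the kind used by Anonymous (2027). Each error is sent to a plane chosen according to the time remaining. Complex spaces are regarded as real spaces.

**Proposition 4.1.** *Let $\rho\in(0,2)$, $q\in[1,2]$ and $b\in\{1,2\}$, and let $X$ be complex $\ell_2$ or complex $\ell_q$. There is a linear isometry $U$ such that $T=(1-\rho/2)I+(\rho/2)U$ has the following properties for every $N\ge1$, with $w^*=0$.*

1. *For every tolerance sequence, there are independent symmetric errors with $\mathbb E\|\xi_j\|^q=\delta_j^q$ for which $w^0=0$ gives $\mathcal R_N\ge\rho\mathcal E_N/20$. In $\ell_q$, one can take $\|\xi_j\|=\delta_j$, and the residual is then at least $\rho\mathcal E_N/20$ for every outcome.*
2. *For every $D$, some initial point of norm $D$ gives $\mathcal R_N\ge\rho(1-|1-\rho|)D/(N+1)$ without errors.*
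3. *If $q=2$ and $(\delta_j)$ is nonincreasing, a single sequence of independent symmetric errors with $\|\xi_j\|=\delta_j$ gives $\mathcal R_N=\Omega(\delta_N\sqrt{\log N})$ along the powers of two.*

In $\ell_2$, the map $(I+U)/2$ is firmly nonexpansive and hence is the resolvent of a maximally monotone operator. These examples are therefore instances of (1) when $b=1$. By Lemma 2.1, the bound (10) is sharp up to a constant for every $N$ and every tolerance sequence.

**Corollary 4.2.** *For nonincreasing tolerances, the worst-case residual in the setting of Theorem 3.4, with $T$ ranging over $(\rho/2)$-averaged maps on either space above, is $\mathcal O(1/k)$ if and only if*

$$
\delta_k=\begin{cases}\mathcal O(k^{-1/2-1/q}),&1\le q<2,\\ \mathcal O\big(1/(k\sqrt{\log k})\big),&q=2.\end{cases}
$$

For arbitrary errors, Anonymous (2027) showed that the factor $\sqrt{\log k}$ in earlier bounds at the critical exponent can be removed. For unbiased square-integrable errors, this factor appears at the new critical exponent $p=1$ and cannot be removed.

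### 4.2 Sharpness for $\rho=2$

**Proposition 4.3.** *For $T=-I$ and $w^0=0$, the errors of Proposition 4.1(1) give $\mathcal R_N\ge\mathcal E'_N/6$. For $T=0$, the exact iteration has residual at least $D/(N+1)$. Hence Proposition 3.5 is sharp up to a constant.*

## 5 Applications

The errors in the first two applications need not be centered. They still satisfy (4) with $q=2$, as a consequence of monotonicity. In both, we use (1) with a fixed $\rho\in(0,2)$.

### 5.1 Resolvents computed through enlargements

Following Burachik et al. (1997), write $v\in A^\varepsilon(x)$ if $\langle v-v',x-x'\rangle\ge-\varepsilon$ whenever $v'\in A(x')$. Consider the deterministic criterion

$$
w^{k-1}-\widetilde w^k\in A^{\varepsilon_k}(\widetilde w^k). \tag{11}
$$

**Corollary 5.1.** *Under (11), the bound (10) holds with $q=2$ and $\delta_k^2=2\rho\varepsilon_k$. For nonincreasing $\varepsilon_k$, the worst-case residual is $\mathcal O(1/k)$ if and only if $\varepsilon_k=\mathcal O(1/(k^2\log k))$.*

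**Comparison with existing results.** Criterion (11) implies $\|e_k\|\le\sqrt{\varepsilon_k}$, so the bound of Anonymous (2027) asks for $\varepsilon_k=\mathcal O(k^{-3})$. Salzo & Villa (2012) observed a related advantage of $\varepsilon$-subdifferential errors for objective values in convex minimization.

### 5.2 Finite-sum inclusions with sampled resolvents

Let $A=F+G$ on $\mathbb R^d$ have a zero. Here $G$ is maximally monotone, and $F$ is the average of finitely many continuous monotone maps $F_i:\mathbb R^d\to\mathbb R^d$. Assume that $\mathbb E_i\|F_i(z)-F(z)\|^2\le\sigma^2$ for all $z$, with $i$ uniform. At step $k$, let $\widehat F_k$ average $m_k$ fresh independent samples, and set $\widetilde w^k=J_{\widehat F_k+G}(w^{k-1})$.

**Corollary 5.2.** *The bound (10) holds with $q=2$ and $\delta_k^2=\rho\sigma^2/((2-\rho)m_k)$. In particular, $m_k=\lceil k^2\log(k+1)\rceil$ gives $\mathcal R_k=\mathcal O(1/k)$.*

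**Comparison with existing results.** The root-mean-square resolvent error is at most $\sigma/\sqrt{m_k}$, so meeting the tolerance $k^{-3/2}$ through this estimate takes batches of order $k^3$. Corollary 5.2 saves a factor $k/\log k$, with no Lipschitz assumption or variance reduction.

### 5.3 Stochastic Krasnosel'skii–Mann iteration

The proof of Theorem 3.4 also works without an anchor. Let $X$ satisfy (3) with $q=2$, and let $U:X\to X$ be nonexpansive with a fixed point at distance $D$ from $z_0$. Consider

$$
z_k=(1-\alpha)z_{k-1}+\alpha(Uz_{k-1}+\eta_k),
$$

where $(\eta_k)$ is a martingale difference sequence with $\mathbb E\|\eta_k\|^2\le\sigma^2$.

**Corollary 5.3.** *Let $M,N\ge1$ be integers, $\alpha=1/(4M)$ and $K=MN$. Then*

$$
\mathbb E\|z_K-Uz_K\|^2\le C\Big(\frac{D^2}{N}+\frac{\sigma^2\log(N+1)}{M}\Big).
$$

*For $M=\lceil N\log(N+1)\rceil$, the root-mean-square residual is $\mathcal O((\log K/K)^{1/4})$.*

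**Comparison with existing results.** Bravo & Cominetti (2024) obtain the fixed-horizon last-iterate rate $K^{-1/6}$ in finite-dimensional normed spaces, and the exponent $1/4$ for a randomly selected iterate in Euclidean space. Corollary 5.3 gives the exponent $1/4$ at the last iterate in every $2$-uniformly smooth space.

## 6 Conclusion

The tolerance exponent needed for Halpern acceleration of averaged maps is $1/2+1/q$. It equals $3/2$ for arbitrary errors in a general norm. It falls to $1$, with a necessary logarithmic correction, for unbiased square-integrable errors in Hilbert and $2$-uniformly smooth spaces. For every tolerance sequence, linear operators attain the worst case up to a constant. The constants are not optimized, and our logarithmic lower bounds use unbounded dimension.

## AI Use Statement

The results and text of this paper were produced by an AI system.

## A Proofs

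### A.1 Proofs for Section 2

**Proof of Lemma 2.1.** The iterates have finite $q$-th moments by induction. The vector $Y=Tw^{k-1}-Ty$ is $\mathcal F_{k-1}$-measurable and satisfies $\|Y\|\le\|w^{k-1}-y\|$. For $q=1$, use the triangle inequality. For $q>1$, apply (3) to $Y+\xi_k$. Since $\|\psi'(Y)\|=q\|Y\|^{q-1}$, the term $\langle\psi'(Y),\xi_k\rangle$ is integrable by Hölder's inequality, and its mean is zero. □

**Proof of Lemma 2.2.** For $k>s$ we have $w^k-x_k=\theta_k(Tw^{k-1}+\xi_k-Tx_{k-1})$. The point $x_{k-1}$ is a Lipschitz function of $w^s$, so it is admissible in (4). Thus

$$
\mathbb E\|w^k-x_k\|^q\le\theta_k^q\big(\mathbb E\|w^{k-1}-x_{k-1}\|^q+\delta_k^q\big).
$$

Iterating from $x_s=w^s$ proves the claim. □

**Proof of Proposition 2.3.** The first bound follows by induction. It gives $\|Tu^k-w^0\|\le2D$, and so

$$
\|u^{k+1}-Tu^k\|\le\frac{2bD}{k+1}. \tag{12}
$$

For $b=1$ in Hilbert space, Lieder (2021, Theorem 2.1) gives $\|u^k-Tu^k\|\le2D/(k+1)$. Together with (12), this proves both remaining bounds.

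For $b=2$, put $V_k=\|u^{k+1}-u^k\|$ and $V_{-1}=0$. Subtracting consecutive updates gives $V_k\le\theta_kV_{k-1}+2D(\theta_{k+1}-\theta_k)$. Hence

$$
(k+1)(k+2)V_k\le k(k+1)V_{k-1}+4D.
$$

It follows that $V_k\le4D/(k+2)$, and (12) gives the residual bound. □

### A.2 Proofs for Section 3

**Proof of Lemma 3.1.** Each $H_k$ satisfies (6). Indeed, for $P=Tx-Ty$, $Q=x-y$ and $\theta\in[0,1]$, we have $\|Q+P\|\le\|Q+\theta P\|+(1-\theta)\|P\|$, and therefore

$$
\|\theta P\|=\|P\|-(1-\theta)\|P\|\le a\|Q+\theta P\|+(1-2a)\|Q\|.
$$

For $k\ge s$ we have $0\le\theta_{k+l+1}-\theta_{k+1}\le2l/s^2$. Thus

$$
x_{k+l+1}=H_{k+1}(x_{k+l})+r,\qquad\|r\|\le\gamma l.
$$

Nonexpansiveness of $H_{k+1}$ now gives (7).

For $l\ge1$, apply (6) for $H_{k+1}$ at the points $x_{k+l}$ and $x_k$. The vector in the first norm on its right side is

$$
(x_{k+l+1}-x_k)+(x_{k+l}-x_{k+1})-r.
$$

Bounding $d_{k+1}(l-1)$ by (7), and using $1+2a\le2$, we obtain the heat inequality

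$$
d_{k+1}(l)\le a\,d_k(l+1)+a\,d_k(l-1)+(1-2a)d_k(l)+2\gamma l,\qquad d_k(0)=0. \tag{13}
$$

Consider the random walk with steps $+1,-1,0$ of probabilities $a,a,1-2a$. Let $p_n$ be its distribution after $n$ steps from $0$. Let $Z_n$ be the walk started at $1$ and absorbed at $0$. Since $\mathbb EZ_i=1$ for all $i$, iterating (13) gives

$$
d_{k+n}(1)\le\mathbb E\,d_k(Z_n)+2\gamma n.
$$

This is the first part of (8), with the probability distribution $\mu(l)=l\,\mathbb P(Z_n=l)$.

By reflection, $\mathbb P(Z_n=l)=p_n(l-1)-p_n(l+1)$ for $l\ge1$. Given that $n+1$ unrestricted steps sum to $l$, the last step has mean $l/(n+1)$ by exchangeability. Hence

$$
a\big(p_n(l-1)-p_n(l+1)\big)=\frac{l}{n+1}p_{n+1}(l).
$$

By symmetry of $p_{n+1}$,

$$
\sum_{l\ge1}\frac{\mu(l)}{l^2}=\frac1{a(n+1)}\sum_{l\ge1}p_{n+1}(l)\le\frac1{2an}.\qquad\square
$$

**Proof of Lemma 3.2.** For $q=1$, use $\|x_l-x_0\|\le lV+2\Delta$. Let $q>1$, and put

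$$
M=\lceil2n/l\rceil,\qquad t_i=\lfloor il/2\rfloor,\qquad h_i=t_{i+1}-t_i.
$$

Then $h_i\ge l/3$, $h_{i-1}+h_i=l$, $t_{M-1}\le n$ and $t_{M+1}\le n+l$. Define

$$
z_i=x_{t_i}-u_{t_i},\qquad v_i=\frac{x_{t_{i+1}}-x_{t_i}}{h_i},\qquad\phi_i=\psi'(v_i).
$$

The vector $v_i-(z_{i+1}-z_i)/h_i$ is an average of steps of $(u_k)$, so it has norm at most $V$. Consequently $\|\phi_i\|\le2(V+3\Delta)^{q-1}$, and convexity of $\psi$ gives

$$
h_i\psi(v_i)\le h_iV^q+\langle\phi_i,z_{i+1}-z_i\rangle,\qquad0\le i\le M. \tag{14}
$$

For $1\le i\le M$, write the chord velocity $\bar v_i=(x_{t_{i+1}}-x_{t_{i-1}})/l$ as the convex combination

$$
\bar v_i=\frac{h_{i-1}}l\Big(v_{i-1}-\frac{2z_i}{h_{i-1}}\Big)+\frac{h_i}l\Big(v_i+\frac{2z_i}{h_i}\Big).
$$

Convexity followed by (3) yields

$$
\frac l2\psi(\bar v_i)\le\frac{h_{i-1}}2\psi(v_{i-1})+\frac{h_i}2\psi(v_i)+\langle\phi_i-\phi_{i-1},z_i\rangle+\frac l2\kappa\Big(\frac{6\Delta}l\Big)^q.
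$$

Sum over $i$ and insert (14). All terms containing $\phi_1,\dots,\phi_{M-1}$ cancel, leaving

$$
\frac l2\sum_{i=1}^M\psi(\bar v_i)\le\frac{Ml}2\Big[V^q+\kappa\Big(\frac{6\Delta}l\Big)^q\Big]
+\frac12\langle\phi_M,z_M+z_{M+1}\rangle-\frac12\langle\phi_0,z_0+z_1\rangle.
$$

The last two terms total at most $4\Delta(V+3\Delta)^{q-1}$. Divide by $Ml/2\ge n$. Each $\bar v_i$ comes from a chord of duration $l$ starting at $t_{i-1}\le n$, so the claim follows. □

**Proof of Proposition 3.3.** The two orbits stay within distance $\Delta$. By (7), $\|u_{k+1}-u_k\|\le\bar V:=V+2\gamma n$ for $s\le k\le s+2n$. Let $d_k(l)$ refer to $(x_k)$, and set

$$
g(l)=\min_{s\le k\le s+n}\frac{d_k(l)}l,\qquad1\le l\le n+1.
$$

By (7), $d_{s+n}(l)/l\le g(l)+\gamma n$. Thus (8) and Jensen's inequality give

$$
d_{s+2n}(1)\le\Big(\sum_l\mu(l)g(l)^q\Big)^{1/q}+3\gamma n. \tag{15}
$$

For $l\ge2$, Lemma 3.2 bounds $g(l)^q$, with $\bar V$ in place of $V$. For $l=1$,

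$$
g(1)^q\le(\bar V+2\Delta)^q\le\bar V^q+4\Delta(\bar V+3\Delta)^{q-1}.
$$

The second part of (8) implies $\mu(1)\le1/(2an)$ and, by Jensen's inequality, $\sum_l\mu(l)l^{-q}\le(2an)^{-q/2}$. With $\omega=\Delta/\sqrt n$, we obtain

$$
\sum_l\mu(l)g(l)^q\le\bar V^q+C\frac\Delta n(\bar V+3\Delta)^{q-1}+C\omega^q.
$$

Since $0\le q-1\le1$ and $\omega\bar V^{q-1}\le\bar V^q+\omega^q$,

$$
\frac\Delta n(\bar V+3\Delta)^{q-1}\le\frac{\omega\bar V^{q-1}}{\sqrt n}+\frac{3\Delta^q}n\le\frac{\bar V^q}{\sqrt n}+4\omega^q.
$$

Hence the sum in (15) is at most $(1+C/\sqrt n)(\bar V^q+C\omega^q)$. Minkowski's inequality gives

$$
(\bar V^q+C\omega^q)^{1/q}\le(V^q+C\omega^q)^{1/q}+2\gamma n,
$$

and (9) follows. □

**Proof of Theorem 3.4.** Let $m\ge0$ be the largest integer with $2^{m+1}-2\le N/2$. Define

$$
s_{-1}=0,\qquad s_i=N+2-2^{m+1-i},\qquad n_i=2^{m-i-1},\qquad0\le i\le m.
$$

Then $s_0\ge N/2$ and $s_m=N$. For $0\le i<m$, the number $n_i$ is a positive integer and $s_{i+1}=s_i+2n_i$. Moreover,

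$$
\sum_{i=0}^{m-1}n_i\le N/4,\qquad N-s_{i-1}\le16n_i\quad(0\le i\le m), \tag{16}
$$

where the case $i=0$ uses the maximality of $m$.

For $-1\le i\le m$, let $x^{(i)}$ be the exact orbit from time $s_i$ that starts at $w^{s_i}$. For $0\le i\le m$, put

$$
\Delta_i=\|w^{s_i}-x^{(i-1)}_{s_i}\|,\qquad V_i=\|x^{(i-1)}_{s_i+1}-x^{(i-1)}_{s_i}\|,\qquad
\Sigma=\Big(\sum_{i=0}^m\frac{\Delta_i^q}{n_i^{q/2}}\Big)^{1/q}.
$$

We first prove a bound that holds for every outcome. Proposition 2.3 gives $V_0\le8D/N$ and $\|x^{(-1)}_k-w^*\|\le D$. Also $\|x^{(i)}_k-x^{(i-1)}_k\|\le\Delta_i$ for $k\ge s_i$. Hence $B=2D+\sum_i\Delta_i$ bounds $\|Tx-w^0\|$ on all these orbits. Since $\Delta_i\le\sqrt{n_i}\,\Sigma$ and $\sum_i\sqrt{n_i}\le2N$,

$$
B/N\le2D/N+2\Sigma. \tag{17}
$$

For $0\le i<m$, apply Proposition 3.3 at time $s_i$ with $x=x^{(i)}$, $u=x^{(i-1)}$ and $n=n_i$. This gives

$$
V_{i+1}\le\Big(1+\frac C{\sqrt{n_i}}\Big)\left[\Big(V_i^q+C\frac{\Delta_i^q}{n_i^{q/2}}\Big)^{1/q}+\frac{40Bn_i}{N^2}\right].
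$$

Induction, Minkowski's inequality and (16) yield

$$
V_m\le\prod_{i=0}^{m-1}\Big(1+\frac C{\sqrt{n_i}}\Big)\left[(V_0^q+C\Sigma^q)^{1/q}+\frac{10B}N\right].
$$

The product is bounded because the $n_i$ are distinct powers of two.

For $z=x^{(m-1)}_N$, the update rule gives $\|z-Tz\|\le V_m+2B/N$. The map $I-T$ is $2$-Lipschitz, and $\|w^N-z\|=\Delta_m\le\Sigma$. Using (17), we conclude that

$$
\|w^N-Tw^N\|\le C(D/N+\Sigma). \tag{18}
$$

It remains to take expectations. Lemma 2.2, (5) and $s_i\ge N/2$ give

$$
\mathbb E\Delta_i^q\le8^q\sum_{j=s_{i-1}+1}^{s_i}(j/N)^{bq}\delta_j^q.
$$

Every $j$ in this sum satisfies $N-j+1\le16n_i$, by (16). The ranges of summation partition $\{1,\dots,N\}$, so $\mathbb E\Sigma^q\le(32\mathcal E_N)^q$. With (18), this proves (10).

Finally, let $\delta_j=cj^{-p}$ with $c>0$ and $p<b+1/q$. The indices $j\le N/2$ contribute $\mathcal O(N^{1-pq-q/2})$ to $\mathcal E_N^q$. The remaining indices contribute $\Theta(N^{-pq}\sum_{n\le\lceil N/2\rceil}n^{-q/2})$. Thus $\mathcal E_N=\Theta(N^{1/q-1/2-p})$ for $q<2$, and $\mathcal E_N=\Theta(N^{-p}\sqrt{\log N})$ for $q=2$. Since $b+1/q>1/2+1/q$ and $\mathcal E_N$ is nonincreasing in $p$, all the stated rates follow. □

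**Proof of Proposition 3.5.** Use $\|w^N-Tw^N\|\le\|u^N-Tu^N\|+2\|w^N-u^N\|$, Proposition 2.3, Lemma 2.2 with $s=0$, and (5). For the rates, note that $(\mathcal E'_N)^q=c^qN^{-q}\sum_{j\le N}j^{(1-p)q}$. □

### A.3 Proofs for Section 4

**Proof of Proposition 4.1.** Let $(\mathbf f_n)_{n\ge1}$ be the standard basis. Define $U\mathbf f_n=\exp(\mathrm i\varphi_n)\mathbf f_n$, where $\sin^2(\varphi_n/2)=1/n$. The eigenvalues $\tau_n$ of $T$ satisfy

$$
|1-\tau_n|=\frac\rho{\sqrt n},\qquad|\tau_n|^2=1-\frac{\rho(2-\rho)}n\ge1-\frac1n.
$$

In particular, $|\tau_n|^{n-1}\ge\exp(-1/2)$, with the zeroth power read as $1$.

(1) Take $w^0=0$ and $\xi_j=\delta_j\zeta_j\mathbf f_{N-j+1}$, where the $\zeta_j$ are independent symmetric real variables with $\mathbb E|\zeta_j|^q=1$. By linearity,

$$
w^N-Tw^N=\sum_{j=1}^N\Pi_{j,N}(I-T)T^{N-j}\xi_j. \tag{19}
$$

The summands occupy distinct coordinates. By (5), the $j$-th has norm $|\zeta_j|r_j$, where

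$$
r_j\ge\frac\rho{10}\Big(\frac jN\Big)^b\frac{\delta_j}{\sqrt{N-j+1}}.
$$

In $\ell_q$, take random signs. The residual then has norm $(\sum_jr_j^q)^{1/q}$ for every outcome.

In $\ell_2$ with $q<2$, let $\zeta_j$ take each of the values $\pm(2N)^{1/q}$ with probability $1/(4N)$, and vanish otherwise. The events that only $\zeta_j$ is nonzero are disjoint, and each has probability at least $1/(4N)$. Therefore $\mathcal R_N^q\ge\frac12\sum_jr_j^q$.

(2) Take $w^0=D\mathbf f_1$ and no errors, noting that $\tau_1=1-\rho$. Then $w^N=\sum_{i=0}^Nc_i\tau_1^{N-i}w^0$, where $c_i=1/(N+1)$ for $b=1$ and $c_i=2(i+1)/((N+1)(N+2))$ for $b=2$. The coefficients are positive and nondecreasing. Hence the scalar sum is at least $(1-|\tau_1|)c_N$, by the alternating-series bound when $\tau_1<0$. Multiplying by $1-\tau_1=\rho$ proves the claim.

(3) Let $N_j$ be the smallest power of two with $N_j\ge j$. Take $w^0=0$ and $\xi_j=\delta_j\zeta_j\mathbf f_{N_j-j+1}$, with independent signs. In Hilbert space the second moments of the summands in (19) add. For $N$ a power of two, this gives

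$$
\mathcal R_N^2\ge\sum_{N/2<j\le N}r_j^2=\Omega(\delta_N^2\log N).\qquad\square
$$

**Proof of Corollary 4.2.** Monotonicity of the tolerances gives

$$
\mathcal E_N\ge\frac{\delta_N}4\Big(\sum_{n\le N/2}n^{-q/2}\Big)^{1/q},
$$

so necessity follows from Proposition 4.1. Sufficiency for $q<2$ is part of Theorem 3.4. For $q=2$ and $\delta_j\le c/(j\sqrt{\log(j+1)})$,

$$
\mathcal E_N^2\le\frac{c^2}{N^2}\sum_{j=1}^N\frac1{(N-j+1)\log(j+1)}=\mathcal O(N^{-2}), \tag{20}
$$

as one sees by splitting the sum at $N/2$. □

**Proof of Proposition 4.3.** For $T=-I$, the proof of Proposition 4.1(1) applies with $r_j=2\Pi_{j,N}\delta_j\ge\frac13(j/N)^b\delta_j$. For $T=0$, the exact residual is $(1-\theta_N)D$. □

### A.4 Proofs for Section 5

For the first two corollaries, fix $k$ and $y$. Write $w=w^{k-1}$, $\widetilde w=\widetilde w^k$, $z=J_A(y)$ and $h=(w-\widetilde w)-(y-z)$. Then $T_\rho w+\xi_k-T_\rho y=w-y-\rho h$ and $w-y=\widetilde w-z+h$. Expanding the square gives

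$$
\|T_\rho w+\xi_k-T_\rho y\|^2=\|w-y\|^2-\rho(2-\rho)\|h\|^2-2\rho\langle h,\widetilde w-z\rangle. \tag{21}
$$

**Proof of Corollary 5.1.** Since $y-z\in A(z)$, criterion (11) gives $\langle h,\widetilde w-z\rangle\ge-\varepsilon_k$. Thus (21) proves (4), and sufficiency follows from Theorem 3.4 and (20).

For necessity, fix a large $N$ and take $w^0=0$. Use one copy of $\mathbb C$ for each power of two $n\in[16,N/4]$. On that plane, let $A$ be multiplication by $\lambda_n=1/n+\mathrm i/\sqrt n$.

At each step $j$ with $n\le N-j<2n$, set $\widetilde w^j=J_A(w^{j-1}-r_j)$, where $r_j$ lies in plane $n$ and has modulus $2\sqrt{\varepsilon_N/n}$. Use exact resolvents at all other steps. At a perturbed step, $w^{j-1}-\widetilde w^j=A\widetilde w^j+r_j$. For any vector $x$ with coordinate $x_n$ in plane $n$,

$$
\langle Ax+r_j,x\rangle\ge|x_n|^2/n-|r_j||x_n|\ge-\varepsilon_N\ge-\varepsilon_j.
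$$

Hence (11) holds.

On plane $n$, the map $I-J_A$ multiplies by $\lambda_n/(1+\lambda_n)$. Since $1\le|1+\lambda_n|\le2$, this number has modulus at least $1/(2\sqrt n)$ and real part at most $3/n$. The eigenvalue of $T_\rho$ therefore has modulus at least $1-6/n$.

Each of the $n$ errors in this plane has $\|\xi_j\|\ge\rho\sqrt{\varepsilon_N/n}$ and weight $\Pi_{j,N}\ge1/2$. Choose the phases of the $r_j$ so that their contributions to $w^N$ align. The corresponding coordinate of $w^N-J_A(w^N)$ then has modulus at least

$$
\frac\rho4(1-6/n)^{2n}\sqrt{\varepsilon_N}.
$$

The factor $(1-6/n)^{2n}$ is bounded away from zero for $n\ge16$, and there are $\Theta(\log N)$ planes. The residual is thus $\Omega(\sqrt{\varepsilon_N\log N})$. □

**Proof of Corollary 5.2.** Put $\eta=\widehat F_k(z)-F(z)$. Given $\mathcal F_{k-1}$, this vector has mean zero and second moment at most $\sigma^2/m_k$. Since $y-z+\eta\in(\widehat F_k+G)(z)$, monotonicity gives

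$$
\langle h,\widetilde w-z\rangle\ge\langle\eta,\widetilde w-z\rangle=\langle\eta,w-y\rangle-\langle\eta,h\rangle.
$$

By Young's inequality, the right side of (21) is therefore at most

$$
\|w-y\|^2-2\rho\langle\eta,w-y\rangle+\frac\rho{2-\rho}\|\eta\|^2.
$$

Taking $y=w^*$ shows inductively that the iterates are square-integrable. Taking expectations for general $y$ proves (4). Now apply Theorem 3.4 and (20). □

**Proof of Corollary 5.3.** First consider (2) with $\theta_k\equiv1$ and $q=2$. Lemma 2.2 holds with $\Pi_{j,k}=1$, and Lemma 3.1 and Proposition 3.3 hold with $\gamma=0$. In the proof of Theorem 3.4, replace $x^{(-1)}$ by the constant orbit $w^*$. Then $V_0=0$, all terms involving $B$ disappear, and (4) gives $\mathbb E\Delta_0^2\le D^2+\sum_{j\le s_0}\delta_j^2$. The same proof yields

$$
\mathbb E\|w^N-Tw^N\|^2\le C\Big(\frac{D^2}N+\sum_{j=1}^N\frac{\delta_j^2}{N-j+1}\Big). \tag{22}
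$$

Now let $S=(1-\alpha)I+\alpha U$, $T=S^M$, $w^k=z_{kM}$ and $\xi_k=w^k-Tw^{k-1}$. By induction, $S^i-(1-\alpha)^iI$ is $(1-(1-\alpha)^i)$-Lipschitz. Since $(1-\alpha)^M\ge3/4$, the map $T$ is $1/4$-averaged.

Applying Lemma 2.1 to the $M$ steps of $S$ in each block proves (4) for $T$, with

$$
\delta_k^2=\kappa M\alpha^2\sigma^2=\frac{\kappa\sigma^2}{16M}.
$$

It remains to compare the residuals of $T$ and $U$. Fix $x$ and let $r=x-Ux$. For $i<M$, we have $\|S^ix-x\|\le i\alpha\|r\|\le\|r\|/4$. Hence $(I-U)S^ix$ lies within $\|r\|/2$ of $r$. Since

$$
x-Tx=\alpha\sum_{i=0}^{M-1}(I-U)S^ix,
$$

it follows that $\|x-Tx\|\ge\|x-Ux\|/8$. Substituting into (22) completes the proof. □
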